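# The Complexity of Validity in Probability Logic Is Independent of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Terwijn's $\epsilon$-logic (here $\epsilon$E-logic), first order formulas are evaluated in probability spaces, and $\forall$ tolerates exceptions of measure $\epsilon$. For rational $\epsilon\in(0,1)$, Kuyper proved that satisfiability is $\Sigma^1_1$-complete and that validity is $\Pi^1_1$-hard. We show that ZFC does not decide whether validity is $\Pi^1_1$-complete. Under the continuum hypothesis it is, even with equality and function symbols. On the other hand, any set of natural numbers can be coded by forcing into the valid sentences of a fixed finite language, and it is consistent that true second order arithmetic reduces to validity. We also settle the countable case left open by Yang: over countable models, satisfiability is $\Sigma^1_1$-complete and validity is $\Pi^1_1$-complete.

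## 1 Introduction

Terwijn [13] introduced $\epsilon$E-logic as a logic of statements that can be learned from random samples. A single witness establishes an existential statement, so $\exists$ is classical. Sampling supports a universal statement only up to an error, so $\forall x$ means "for a set of $x$ of measure at least $1-\epsilon$." Because of this asymmetry, validity and satisfiability are separate problems.

Terwijn [14] showed that validity is undecidable, Kuyper and Terwijn [8] developed the model theory, and Kuyper [6, 7] and Yang [15] obtained the bounds in Table 1.

| | finite | countable | unrestricted |
|---|---|---|---|
| $\epsilon$E-satisfiability | $\Sigma^0_1$-complete [15] | unknown | $\Sigma^1_1$-complete [7] |
| $\epsilon$E-validity | $\Pi^0_1$-complete [15] | $\Sigma^0_1$-hard [15] | $\Pi^1_1$-hard [6] |

*Table 1: Earlier results for rational $\epsilon\in(0,1)$.*

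The last entry concerns the laws of the logic itself, and it has no matching upper bound. A $\Pi^1_1$ bound would mean that every valid sentence has a certificate in the form of a well-founded computable tree, as in $\omega$-logic. We show that the existence of such a bound depends on the set-theoretic universe.

**Main Theorem.** *Let $\epsilon\in(0,1)$ be rational. There are a finite relational language $\mathcal L_\epsilon$ without equality and a computable sequence $(\psi_j)_{j\in\omega}$ of $\mathcal L_\epsilon$-sentences with the following properties.*

1. *Assume CH. In every computable language, with or without equality and function symbols, $\epsilon$E-validity is $\Pi^1_1$. It is $\Pi^1_1$-complete if the language contains $\mathcal L_\epsilon$.*
2. *Assume CH and let $a\subseteq\omega$. In some cardinal-preserving forcing extension, $a=\{j:\psi_j\text{ is }\epsilon\text{E-valid}\}$.*
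3. *If ZFC is consistent, then it is consistent with ZFC that true second order arithmetic many-one reduces to $\epsilon$E-validity in $\mathcal L_\epsilon$. In that case validity is not $\Pi^1_n$ for any $n$.*

*All three statements also hold for normal validity, which under CH coincides with validity.*

In particular, the validity of the single sentence $\psi_0$ is independent of ZFC. Our encodings also determine the two countable entries, in ZFC.

| | countable | unrestricted, under CH | unrestricted, consistently |
|---|---|---|---|
| $\epsilon$E-satisfiability | $\Sigma^1_1$-complete (3.1.1) | $\Sigma^1_1$-complete [7] | $\Sigma^1_1$-complete [7] |
| $\epsilon$E-validity | $\Pi^1_1$-complete (3.1.1) | $\Pi^1_1$-complete (3.2.5) | not analytical (3.5.5) |

*Table 2: The situation after this paper.*

The independence arises as follows. A countermodel must satisfy certain conditions at *all* tuples, while its measure-theoretic data control only *almost all* tuples. Under CH we can discard the exceptional tuples and keep a set of full outer measure. Without CH this may be impossible.

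Obstructions of this kind are known in set theory. Friedman and Shelah showed that, consistently, some conull subset of the plane contains no product of two non-null sets (see [9]), and Shelah and Fremlin [11] proved a related result for sets of full outer measure. Our task is to find infinitely many obstructions that can be switched on and off independently. Moreover, whenever one is absent, we need a countermodel in which every definable set is measurable. Eventually different families meet both requirements.

Several tools are borrowed. Changing thresholds by copying a model comes from [6, 8], and geometric weights are used to encode counting in [7, 15]. Our upper bound is in the spirit of the completeness theorems for probability quantifiers [4] and for Friedman's measure quantifier [12]. Our forcing is a countable support product in the style of Goldstern and Shelah [1]. Its factors are, up to parameters, those of Klausner and Mejía [5], and its depth function appears in [11].

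Section 2 reviews the logics and sets up the encodings. Section (3.1) treats countable models, and section (3.2) proves the bound under CH. Section (3.3) constructs the sentences $\psi_j$, and sections (3.4) and (3.5) control their validity by forcing.

### 1.1 Notation and Prerequisites

#### 1.1.1 Logic

Languages are countable and computably presented. Formulas are taken in negation normal form. The classes $\Sigma^1_n$ and $\Pi^1_n$ are lightface, and reductions are computable many-one reductions. We identify $n$ with $\{0,\dots,n-1\}$.

#### 1.1.2 Measure Theory

Product measures are defined on product $\sigma$-algebras, without completion. We write $\lambda$ for the product of uniform measures on a product of finite sets. This includes $\mathbb S=2^\omega$ and its finite powers. The space $\mathbb S^0$ is one point, of measure 1.

If $\Gamma$ has outer measure 1, then $B\cap\Gamma\mapsto\lambda(B)$ is a probability measure on the relatively Borel subsets of $\Gamma$, the *trace measure*. If also $\Gamma\subseteq\mathbb S$, then every non-null Borel subset of $\mathbb S^m$ contains a tuple of distinct points of $\Gamma$ avoiding any given countable set. To find one, choose the coordinates one at a time using Fubini's theorem.

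We use the theorem of Sacks and Tanaka (see [3]): if $A(x,w)$ is $\Sigma^1_1$, then "$\lambda\{w:A(x,w)\}>r$" is $\Sigma^1_1$ in $x$ and the rational $r$, uniformly in an index for $A$.

#### 1.1.3 Set Theory

We refer to [10] for proper forcing. We also use the standard fact that, for large regular $\kappa$, if $\mathbb P\in\mathfrak N\prec H(\kappa)$ and $G$ is $\mathbb P$-generic over $V$, then $\mathfrak N[G]\prec H(\kappa)^{V[G]}$.

## 2 Probability Logics

### 2.1 E-logic and F-logic

We use the terminology of [15]. Let $\mathcal M$ be a first order structure and $\mathcal D$ a probability measure on its universe $M$.

**Definition 2.1.1.** In *$\epsilon$E-truth*, written $\models_\epsilon$, literals, $\land$, $\lor$ and $\exists$ are classical, and $\forall y\,\phi$ holds iff the set of $y$ satisfying $\phi$ has measure at least $1-\epsilon$.

In *$\epsilon$F-truth*, written $\vdash_\epsilon$, literals, $\land$, $\lor$ and $\forall$ are classical, and $\exists y\,\phi$ holds iff the set of $y$ satisfying $\phi$ has measure greater than $\epsilon$.

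Thus $(\mathcal M,\mathcal D)\vdash_\epsilon\phi$ iff $(\mathcal M,\mathcal D)\not\models_\epsilon\neg\phi$.

**Definition 2.1.2.** The pair $(\mathcal M,\mathcal D)$ is an *$\epsilon$-model* if

1. every subset of $M$ defined with parameters under $\models_\epsilon$ (equivalently, under $\vdash_\epsilon$) is measurable, and
2. all relations, including equality if present, are product measurable, and all functions and constants are measurable.

It is a *probability model* if it is a $\delta$-model for every $\delta\in[0,1]$.

A sentence is *$\epsilon$E-valid* if it is $\epsilon$E-true in all $\epsilon$-models, and *normally $\epsilon$E-valid* if it is $\epsilon$E-true in all probability models. Satisfiability and the countable versions are defined analogously. So $\phi$ is $\epsilon$E-valid iff $\neg\phi$ is not $\epsilon$F-satisfiable.

From now on $\epsilon\in(0,1)$ is rational.

### 2.2 Comparing Measures

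We work in a relational language without equality. An *F-specification* is built from literals using $\land$, $\lor$, classical $\forall$, and a binder $[\chi_1,\chi_2,\chi_3]_y$. The binder asserts that the inner measures of the three sets $\{y:\chi_i\}$ have sum $>1$. An *E-specification* is built from literals using $\land$, $\lor$ and the same binder, which now asserts that the sum is $\ge1$.

The *$s$-fold copy* of $(\mathcal M_0,\mathcal D_0)$ has universe $M_0\times s$ and carries the product of $\mathcal D_0$ with the uniform measure. The old relations ignore the second coordinate, and new unary predicates $U_b$, $b<s$, name the sets $M_0\times\{b\}$.

**Lemma 2.2.1.** *Let X be E or F. There are an integer $s$ and a computable translation $\theta\mapsto\theta^*$ of X-specifications into first order formulas such that, for closed $\theta$:*

1. *every $\epsilon$-model in which $\theta^*$ is $\epsilon$X-true satisfies $\theta$;*
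2. *if $(\mathcal M_0,\mathcal D_0)$ satisfies $\theta$ and its $s$-fold copy is a probability model, then $\theta^*$ is $\epsilon$X-true in the copy.*

*Proof.* Let $\mathsf Q$ be the probabilistic quantifier of the logic. Write its threshold ($\epsilon$ for F, and $1-\epsilon$ for E) as $r/s$ with $1\le r\le s-2$. The formulas $U'_b=U_b\land\bigwedge_{c<b}\neg U_c$ define disjoint sets.

Only the binder needs translating. Extend $\chi_1^*,\chi_2^*,\chi_3^*$ to a list $\xi_0,\dots,\xi_{s-1}$ by adding $r-1$ tautologies and $s-r-2$ contradictions, all quantifier-free. Put
$$[\chi_1,\chi_2,\chi_3]_y^*:=\bigwedge_{\sigma\in\operatorname{Sym}(s)}\mathsf Qy\bigvee_{b<s}\big(U'_{\sigma(b)}(y)\land\xi_b\big).$$
The average over $\sigma$ of the measures of these disjunctions is at most
$$\frac1s\Big(r-1+\sum_{i=1}^3\mathcal D(y:\chi_i^*)\Big).$$
If each measure is $>r/s$ (resp. $\ge r/s$), the displayed sum over $i$ is therefore $>1$ (resp. $\ge1$). This gives (1) by induction.

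In the copy, the sets defined by the $\chi_i^*$ inductively ignore the second coordinate, so each of the measures equals the displayed number. This gives (2). ∎

### 2.3 Arithmetic

Take unary predicates $N$ and $X$, a binary predicate $\le$, and ternary predicates $\mathrm{Add}$, $\mathrm{Mul}$ and $R$. Together with the $U_b$ they form $\mathcal L_\epsilon$. For elements of $N$, write $x\approx y$ for $x\le y\land y\le x$, and $y>x$ for $\neg\,y\le x$. Both abbreviations include the conjuncts $N(x)$ and $N(y)$.

If $\alpha,\beta,\gamma$ are quantifier-free, the F-specification $[\alpha,\beta,\neg\gamma]_y$ says that
$$\Pr_y[\alpha]+\Pr_y[\beta]>\Pr_y[\gamma].\tag{$*$}$$
So the following are F-specifications.

- **(A1)** $\le$ is a total preorder on $N$, and $N,X,\le,\mathrm{Add},\mathrm{Mul},R$ are unchanged when an argument in $N$ is replaced by an $\approx$-equivalent one.
- **(A2)** $\Pr_y[N(y)]>0$, and $2\Pr_y[y\approx x]>\Pr_y[y>x]>0$ for all $x\in N$.

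Assume these. Every $\approx$-class has positive measure, and none is last. A class below $x$ has more than half the measure of the class of $x$, so there are finitely many such classes. Hence $N/{\approx}$ has order type $\omega$, and we identify it with $\omega$.

Call a first order formula *arithmetical* if its quantifiers are restricted to $N$. Under its classical meaning, it defines a countable Boolean combination of sections of the relations, hence a measurable set. It is also equivalent to an F-specification: replace each $\exists z\,\chi$ by $[\chi,\bot,\top]_z$, which is correct because the witnesses form a union of classes.

We may therefore use arithmetical $\alpha,\beta,\gamma$ in $(*)$. The measures of the classes tend to 0, so we can also express $\Pr_y[\alpha]\ge\Pr_y[\gamma]$, by
$$\forall z\in N\ \big(\Pr_y[\alpha]+\Pr_y[y\approx z]>\Pr_y[\gamma]\big).$$
Thus the next two axioms are F-specifications as well.

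- **(A3)** $\mathrm{Add}$ and $\mathrm{Mul}$ are graphs of functions on $N/{\approx}$ obeying the recursion equations of addition and multiplication.
- **(A4)** $\Pr_y[y\approx x]=\Pr_y[y>x]$ for all $x\in N$.

Let $\mathrm{AR}$ be the conjunction of (A1)–(A4). We have proved:

**Lemma 2.3.1.** *In an $\epsilon$-model satisfying $\mathrm{AR}$, the quotient $N/{\approx}$ is the standard model of arithmetic, and the class $n$ has measure $2^{-n-1}\mathcal D(N)$.*

This recovers Kuyper's lower bound in the form we need.

**Corollary 2.3.2.** *In $\mathcal L_\epsilon$, unrestricted, normal and countable $\epsilon$E-validity are $\Pi^1_1$-hard.*

*Proof.* Consider a $\Sigma^1_1$ sentence $\exists X\,\theta(X)$ with $\theta$ arithmetical. If $(\mathrm{AR}\land\theta)^*$ is $\epsilon$F-satisfiable, the sentence is true by (2.2.1) and (2.3.1). If it is true, equip $\omega$ with a witness $X$ and the weights $2^{-n-1}$. The $s$-fold copy is a countable probability model in which $(\mathrm{AR}\land\theta)^*$ is $\epsilon$F-true. ∎

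## 3 Validities and Satisfiabilities

### 3.1 The Countable Case

**Theorem 3.1.1.** *Countable $\epsilon$E-validity is $\Pi^1_1$-complete in every language containing $\mathcal L_\epsilon$. Countable $\epsilon$E-satisfiability is $\Sigma^1_1$-complete in every language with infinitely many unary and binary predicates.*

*Proof.* The measure of a countable $\epsilon$-model extends to all subsets without changing truth values [15]. Such a model is coded by a real listing its diagram and its point weights. The E- or F-truth of a given sentence is arithmetical in the code, uniformly in the sentence. This gives both upper bounds, and (2.3.2) finishes the case of validity.

For satisfiability we use Harel's theorem [2] that the following problem is $\Sigma^1_1$-complete: given finitely many Wang tiles and one of them, $\tau_0$, is there a tiling of $\omega\times\omega$ with $\tau_0$ occurring infinitely often in column 0?

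In a countable model, the E-specification $[\chi,\bot,\bot]_y$ says that $\chi$ holds at all points of positive weight. We quantify universally only in this way, so null points may be discarded. We can also express the weak form of $(*)$. Require that $\le$ be a total preorder on the universe with $\Pr_y[y\approx x]=\Pr_y[y>x]$ for all $x$. As before, the classes form $\omega$, with weights $2^{-n-1}$.

The negations of "$x=0$" and "$x'=x+1$" are expressed by
$$\Pr_y[y<x]\ge\Pr_y[y\approx x]\qquad\text{and}\qquad x'\le x\ \lor\ \Pr_y[x<y<x']\ge\Pr_y[y\approx x'].$$
So "$x=0$" and "$x'=x+1$" may serve as hypotheses of implications. Take binary predicates $T_\tau$ (one for each tile), $A$ and $J$, and require:

1. $T_\tau$ and $A$ respect $\approx$, each pair carries exactly one tile, and adjacent tiles match;
2. $A(x,x)$, and $A(x,z)\land\neg T_{\tau_0}(0,z)\to A(x,z+1)$;
3. $J(x,x)$, and $A(x,z)\to\Pr_y[y\approx z]\ge\Pr_y[J(x,y)]$.

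Suppose that in a countable model $\tau_0$ is absent from column 0 from row $m$ on. Then $A(m,z)$ holds for all $z\ge m$. By (3), a point of class $m$ has weight 0, a contradiction.

Conversely, given a tiling with $\tau_0$ recurring, let $e(m)$ be the first row $\ge m$ with $\tau_0$ in column 0. Let class $m$ consist of $2^{e(m)-m}$ points of weight $2^{-e(m)-1}$. Let $J$ be equality, and let $A(m,z)$ mean $m\le z\le e(m)$. All requirements hold, and (2.2.1) completes the reduction. ∎

### 3.2 Unrestricted $\epsilon$E-validity under CH

Fix a language $\mathcal L$. We reserve variables $v_1,v_2,\dots$ that are never bound.

**Definition 3.2.1.** A *template* is an $\mathcal L$-structure $\mathcal B$ on $\mathbb S$ with Borel relations and functions, together with a Borel map $\rho:\mathbb S\to\mathbb S$.

Let $C\subseteq\mathbb S$ be countable and $\delta\in[0,1]$. Expand $\mathcal L$ by equality and by a constant for each $\rho(c)$, $c\in C$. For $\phi$ in this language with free variables among $v_1,\dots,v_n$, define a Borel set $\|\phi\|_n\subseteq\mathbb S^n$, depending on $(C,\delta)$, by recursion on the number of connectives and quantifiers:

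1. For a literal, $\vec x\in\|\phi\|_n$ iff $\mathcal B\models\phi(\rho\vec x)$.
2. Conjunction and disjunction give intersection and union.
3. $\vec x\in\|\exists y\,\psi\|_n$ iff $\lambda\{w:(\vec x,w)\in\|\psi(v_{n+1}/y)\|_{n+1}\}>\delta$.
4. $\vec x\in\|\forall y\,\psi\|_n$ iff, for every $m\ge0$ and every term $t$ in $v_1,\dots,v_{n+m}$, almost all $\vec w\in\mathbb S^m$ satisfy $(\vec x,\vec w)\in\|\psi(t/y)\|_{n+m}$.

The template *accepts* a sentence $\phi$ if $\|\phi\|_0\ne\emptyset$ for $(C,\delta)=(\emptyset,\epsilon)$.

**Lemma 3.2.2.** *The set of sentences accepted by some template is $\Sigma^1_1$.*

*Proof.* We first bound the Borel ranks. Given a template, let $\nu_n$ be a convex combination, with positive weights, of the distributions of all tuples $(t_1(\rho\vec x),\dots,t_n(\rho\vec x))$, where the $t_i$ are terms and $\vec x$ is $\lambda$-random. Change each $n$-ary relation, and each output bit of each $n$-ary function, on a $\nu_n$-null set so that it is given by an $F_\sigma$ set. Do the same for the bits of $\rho$, using $\lambda$.

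By induction on terms, every term keeps its value almost everywhere. By Fubini's theorem every $\|\phi\|_n$ changes by a null set, so the same sentences are accepted.

Templates of this special form can be coded so that every real is a code and the truth of literals is uniformly $\Delta^1_1$ in the code and $\vec x$. Clauses (2)–(4) preserve $\Sigma^1_1$ effectively, by the Sacks–Tanaka theorem. So does quantifying existentially over codes. ∎

**Lemma 3.2.3.** *Every $\epsilon$F-satisfiable sentence is accepted by a template.*

*Proof.* Let $(\mathcal M,\mathcal D)$ be an $\epsilon$-model. Each product measurable set is generated by countably many rectangles. Closing off in $\omega$ steps, we find measurable sets $A_0,A_1,\ldots\subseteq M$ such that all relations, and all preimages $f^{-1}(A_i)$ under functions of $\mathcal M$, lie in the powers of the $\sigma$-algebra generated by the $A_i$.

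Put $\pi(a)=(1_{A_i}(a))_{i\in\omega}$. Each of these relations and preimages is the pullback under $\pi$ of a Borel set. These Borel sets define the relations and the output bits of the functions of a Borel structure $\mathcal B$. The map $\pi$ commutes with all functions and preserves all literals of $\mathcal L$. (If equality belongs to $\mathcal L$, then the diagonal is a pullback, so $\pi$ is injective.)

Let $\mu=\pi_*\mathcal D$, and choose a Borel $\rho$ with $\rho_*\lambda=\mu$. Define $\|\phi\|_n'$ by the clauses of (3.2.1) for $(\emptyset,\epsilon)$, with $\mu$ in place of $\lambda$ and the identity in place of $\rho$. Then $\|\phi\|_n$ is the pullback of $\|\phi\|'_n$ under $\rho$. It suffices to prove by induction that, for all $\vec a\in M^n$,
$$(\mathcal M,\mathcal D)\vdash_\epsilon\phi(\vec a)\implies\pi\vec a\in\|\phi\|_n'.$$

Literals and connectives are immediate. For $\exists y\,\psi$, the pullback of the section in clause (3) contains a set of measure $>\epsilon$. For $\forall y\,\psi$ and a term $t$, the formula $\psi(t/y)$ holds at $(\vec a,\vec b)$ for every $\vec b\in M^m$. So the section in clause (4) pulls back to all of $M^m$, and has $\mu^m$-measure 1. ∎

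**Theorem 3.2.4.** *Assume CH. Every sentence accepted by a template is $\epsilon$F-true in a probability model.*

*Proof.* Fix a template $(\mathcal B,\rho)$. The model will be generated by a set of mutually random points.

**Part 1 (The generators).** For each $(C,\delta)$ we define a countable family $\mathcal Z(C,\delta)$ of Borel null sets. Let $B$ be a set $\|\psi\|_{n+m}$ or its complement, with sections $B_{\vec x}\subseteq\mathbb S^m$. Include in the family

- **(Z1)** the set $\{(\vec x,\vec w)\in B:\lambda(B_{\vec x})=0\}$, which is null by Fubini's theorem;
- **(Z2)** the set $\{\vec x:\lambda(B_{\vec x})>0\text{ and }B_{\vec x}\cap C^m=\emptyset\}$, provided it is null.

Call $\Gamma\supseteq C$ *independent over $(C,\delta)$* if each member of $\mathcal Z(C,\delta)$ remains null whenever distinct points of $\Gamma\setminus C$ are substituted for some of its coordinates. Substituting for all coordinates shows that no tuple of distinct points of $\Gamma\setminus C$ then lies in a member of the family.

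Choose $C_0=\{c_i:i\in\omega\}$ by independent sampling from $\lambda$. Almost surely $C_0$ is independent over $(\emptyset,\epsilon)$. Almost surely, too, the set (Z2) for $C_0$ is null whenever $B$ is defined by an equation. Indeed, fix $\vec x$ and the finitely many $c_i$ in the equation. If $B_{\vec x}$ is not null, then almost surely it contains a tuple of later $c_i$. Fubini's theorem gives the claim. Fix a $C_0$ with both properties.

By CH, list $[0,1]$ as $(\delta_\xi)_{\xi<\omega_1}$ and the non-null closed subsets of $\mathbb S$ as $(K_\xi)_{\xi<\omega_1}$. We choose $x_\xi\in K_\xi\setminus C_\xi$ recursively, where $C_\xi=C_0\cup\{x_\eta:\eta<\xi\}$. We keep the set of chosen points independent over $(\emptyset,\epsilon)$ and over $(C_\eta,\delta_\eta)$ for all $\eta\le\xi$. At each stage this asks that countably many null sets have null sections at $x_\xi$, and almost every point qualifies.

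The union $\Gamma$ of the $C_\xi$ has outer measure 1. It is independent over $(\emptyset,\epsilon)$ and over every $(C_\xi,\delta_\xi)$.

**Part 2 (The model).** Let $\mathcal M$ be the substructure of $\mathcal B$ generated by $\rho[\Gamma]$. Let $\mathcal A$ be the $\sigma$-algebra of all $A\subseteq M$ such that
$$\{\vec x\in\Gamma^m:t(\rho\vec x)\in A\}$$
is relatively Borel for every term $t$. Taking sections, the same then holds for terms with constants from $\rho[\Gamma]$. Let $\mathcal D(A)$ be the trace measure of $\{x\in\Gamma:\rho x\in A\}$.

Since $\mathcal A$ contains the relatively Borel subsets of $M$, all relations, equality and constants are measurable.

**Part 3 (Truth).** Suppose $\Gamma$ is independent over $(C,\delta)$. We prove the following by induction on the number of connectives and quantifiers of $\phi$:

- (i) for distinct $\vec x$ from $\Gamma\setminus C$, we have $(\mathcal M,\mathcal D)\vdash_\delta\phi(\rho\vec x)$ iff $\vec x\in\|\phi\|_n$;
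- (ii) every subset of $M$ defined by $\phi$ with parameters under $\vdash_\delta$ lies in $\mathcal A$.

Statement (ii) follows from (i) for the substitution instances of $\phi$. Write the parameters as terms in finitely many generators. Given a term $t$ in $m$ variables, split $\Gamma^m$ according to which coordinates equal each other, one of those generators, or a given member of $C$. There are countably many pieces, all relatively Borel. On each piece, (i) describes the pullback under $t$ by a Borel set.

For (i), literals and connectives are immediate. For $\exists y\,\psi$, the set of witnesses is measurable by (ii). Its pullback to $\Gamma$ agrees, outside a countable set, with the section in clause (3). So the two measures are equal.

Suppose $\vec x\in\|\forall y\,\psi\|_n$. Any $u\in M$ has the form $t(\rho\vec x,\rho\vec w)$, where $t$ may contain constants from $\rho[C]$ and $(\vec x,\vec w)$ consists of distinct points of $\Gamma\setminus C$. Let $B$ be the complement of $\|\psi(t/y)\|_{n+m}$. The section $B_{\vec x}$ is null and $(\vec x,\vec w)$ avoids (Z1), so $(\vec x,\vec w)\notin B$. By induction, $\psi$ holds at $u$.

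If instead $\vec x\notin\|\forall y\,\psi\|_n$, then for some $t$ the section $B_{\vec x}$ is not null. It contains a tuple $\vec w$ of distinct new points of $\Gamma\setminus C$, and $\psi$ fails at $t(\rho\vec x,\rho\vec w)$. This finishes the induction.

Applying (ii) to every $(C_\xi,\delta_\xi)$ shows that the definable sets are measurable for every $\delta$. Applying (i) to $(\emptyset,\epsilon)$ shows that all accepted sentences are $\epsilon$F-true.

**Part 4 (The function symbols).** It remains to prove that the functions are measurable. For finite $S\subseteq\Gamma\setminus C_0$, let $\langle S\rangle$ be the substructure generated by $\rho[S\cup C_0]$. In this part terms may contain constants from $\rho[C_0]$. We claim that
$$\langle S\rangle\cap\langle S'\rangle=\langle S\cap S'\rangle.$$

Let $\vec a,\vec w,\vec y$ list $S\cap S'$, $S\setminus S'$ and $S'\setminus S$, and suppose $u=t(\rho\vec a,\rho\vec w)=t'(\rho\vec a,\rho\vec y)$. Regard this as an equation in $\vec w$. By (Z1), its solution set is not null. By (Z2), it has a solution from $C_0$. Hence $u\in\langle S\cap S'\rangle$.

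So each $u\in M$ has a least $S$ with $u\in\langle S\rangle$. Let $\vec x$ list this $S$ in lexicographic order, and let $t$ be the first term with $t(\rho\vec x)=u$. Call $(t,\vec x)$ the *name* of $u$.

For any term $t'$, the name of $t'(\rho\vec y)$ is found by testing countably many Borel equations on subtuples of $\vec y$. It is therefore a relatively Borel function of $\vec y\in\Gamma^m$. Thus the name map is $\mathcal A$-measurable.

Now let $f$ be $n$-ary and $A\in\mathcal A$. For fixed terms $t_1,\dots,t_n$, the condition
$$f(t_1(\rho\vec x_1),\dots,t_n(\rho\vec x_n))\in A$$
is relatively Borel in $(\vec x_1,\dots,\vec x_n)$. Pull it back along the name map in each coordinate, and take the union over all $t_1,\dots,t_n$. The result is $f^{-1}(A)$, which therefore lies in $\mathcal A^{\otimes n}$. ∎

Combining (2.3.2) with (3.2.2)–(3.2.4) gives part (1) of the Main Theorem.

**Theorem 3.2.5.** *Assume CH. A sentence is $\epsilon$E-valid iff it is normally $\epsilon$E-valid iff no template accepts its negation. This condition is $\Pi^1_1$, and it is $\Pi^1_1$-complete in every language containing $\mathcal L_\epsilon$.*

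**Corollary 3.2.6.** *In ZFC, the $\mathcal L_\epsilon$-sentences that are $\epsilon$E-valid in every forcing extension form a $\Pi^1_1$-complete set.*

*Proof.* Acceptance by some template is $\Sigma^1_1$, hence absolute. If $\neg\phi$ is not accepted, then $\phi$ is valid in every extension by (3.2.3). Otherwise $\phi$ is invalid in any extension satisfying CH. Hardness follows from the reduction in (2.3.2). ∎

### 3.3 Eventually Different Families

Let $h:\omega\to\omega$ satisfy $h(i)\ge2$ and $\sum_i1/h(i)<\infty$. A family in $\prod_ih(i)$ is *eventually different* if any two distinct members agree at only finitely many places. Consider the statement

> $\mathrm{ED}(h)$: some eventually different family in $\prod_ih(i)$ has outer measure 1.

**Theorem 3.3.1.** *From an index for a computable $h$ as above, one can compute an $\mathcal L_\epsilon$-sentence $\Phi_h$ such that the following are equivalent:*

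1. *$\mathrm{ED}(h)$;*
2. *$\Phi_h$ is $\epsilon$F-true in some probability model;*
3. *$\Phi_h$ is $\epsilon$F-true in some $\epsilon$-model.*

*Proof.* Clearly (2) implies (3).

**Part 1 (The encoding sentence).** Write $P$ for $\neg N$. Start with $\mathrm{AR}$ and $\Pr_y[N(y)]=\Pr_y[P(y)]$. Then the class $n$ has measure $2^{-n-2}$.

If $r_i\in(0,1)$ is a computable sequence of rationals, the arithmetical formula "$y$ is a number $n$ and the $(n+1)$st binary digit of $r_i$ is 1" defines a set of measure $r_i/2$. Comparing with such sets, we can require the following for all $x,x'\in P$ and $i\in N$:

- **(E1)** $R(\cdot,\cdot,i)$ is an equivalence relation on $P$;
- **(E2)** $\Pr_y[P(y)\land R(x,y,i)]=1/(2h(i))$;
- **(E3)** $\Pr_y[P(y)\land\forall l\le i\ R(x,y,l)]=1/(2h(0)\cdots h(i))$;
- **(E4)** $\forall l\,R(x,x',l)\ \lor\ \exists m\,\forall l>m\ \neg R(x,x',l)$.

Here $l$ and $m$ range over $N$. Let $\theta$ be the resulting F-specification, and put $\Phi_h=\theta^*$.

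**Part 2 ((3) implies (1)).** Take an $\epsilon$-model satisfying $\theta$. By (E2), the relation $R(\cdot,\cdot,i)$ has exactly $h(i)$ classes. Numbering them gives a measurable map $\kappa:P\to\prod_ih(i)$.

By (E3), each nonempty preimage of a basic cylinder has half the $\lambda$-measure of that cylinder. Since $\mathcal D(P)=1/2$, no such preimage is empty. Thus $\kappa$ carries $2\mathcal D$ to $\lambda$, and $\kappa[P]$ has outer measure 1. It is eventually different by (E4).

**Part 3 ((1) implies (2)).** Let $\mathcal F$ witness $\mathrm{ED}(h)$. On $\omega\sqcup\mathcal F$, give $n$ the weight $2^{-n-2}$ and give $\mathcal F$ half its trace measure. Interpret $N$ as $\omega$ with its arithmetic, and $X$ as empty. Let $R(x,y,i)$ mean that $x,y\in\mathcal F$, $i\in\omega$ and $x(i)=y(i)$. This structure satisfies $\theta$, and its relations are countable unions of measurable rectangles. By (2.2.1), it remains to show that in its $s$-fold copy all definable sets are measurable, for every $\delta$.

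The *pattern* of a finite tuple records the copy containing each entry, which entries are numbers and their values, and the set $\{i:x(i)=y(i)\}$ for each pair of entries $x,y$ from $\mathcal F$. Each such agreement set is finite or equal to $\omega$, so there are countably many patterns.

For a tuple $\vec a$ and a pattern $\tau$, let
$$S(\vec a,\tau)=\{c:(\vec a,c)\text{ has pattern }\tau\}.$$
We claim that this set is measurable, and that both its measure and whether it is empty depend only on $\tau$ and the pattern of $\vec a$.

We may assume that $\tau$ extends the pattern of $\vec a$. The claim is clear if $\tau$ makes $c$ a number or a copy of an entry of $\vec a$. Otherwise $S(\vec a,\tau)$ is, within one copy, the trace on $\mathcal F$ of a product $\prod_iS_i$. Here $S_i\subseteq h(i)$ consists of the values with the prescribed agreements at $i$. The size of $S_i$ is determined by the patterns, and it is at least $h(i)-|\vec a|$ for all large $i$.

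Since $\sum_i1/h(i)<\infty$, the product is either empty or of positive measure. In the second case it meets $\mathcal F$. This proves the claim.

Now induct on formulas. For every $\delta$, the $\delta$-truth of $\phi(\vec a)$ depends only on the pattern of $\vec a$, and each definable set is a countable union of sets $S(\vec a,\tau)$. So the copy is a probability model. ∎

### 3.4 The Forcing

We define finite sets $X_k$ by recursion, writing $W_k=\mathfrak P(\mathfrak P(X_k))$, where $\mathfrak P$ is the power set. Put
$$t_k=\prod_{i<k}2^{|X_i|},\qquad b_k=\Big(\prod_{i<k}|W_i|\Big)^{t_k},\qquad \ell_k=2^{k+2}(k+1)t_k^3.$$
Let $d_k$ be the least positive integer such that
$$2^{2-d_k}c_k^{\,k}\le2^{-k-2},\qquad\text{where } n_k=\ell_kd_k\text{ and } c_k=b_k(2d_kn_k)^{t_k^2}.$$
It exists because $c_k$ is polynomial in $d_k$. Let $X_k$ be the set of words of length $d_k$ over $n_k$ letters.

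The *density* of $Y\subseteq X_k$ is $|Y|/|X_k|$. Two words *touch* if they have the same letter in some position. The words touching a given word have density at most $1/\ell_k$.

Partition $\omega$ into the infinite sets $I_j=\{2^j(2m+1)-1:m\in\omega\}$. Let $h_j$ list each $n_k$, $k\in I_j$, repeated $d_k$ times, in order. Concatenation identifies $\prod_{k\in I_j}X_k$ with $\prod_ih_j(i)$, preserving $\lambda$. Two points are eventually different iff their words touch at only finitely many levels $k$. The $h_j$ are uniformly computable, and $\sum_i1/h_j(i)\le\sum_k1/\ell_k<\infty$. The sentences of the Main Theorem are
$$\psi_j:=\neg\Phi_{h_j}.$$

Let $H_k$ be the family of subsets of $X_k$ of density at most $2^{-k-2}$. For $A\subseteq H_k$, the *depth* $\operatorname{dp}(A)$ is the least density of a set contained in no member of $A$. Depth is monotone and subadditive, and $\operatorname{dp}(\emptyset)=0$. The *norm* $\operatorname{nor}(A)$ is the largest $m\in\omega$ with
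$$\operatorname{dp}(A)\ge2^{2-d_k}c_k^{\,m},$$
or 0 if there is none.

Thus $\operatorname{nor}(H_k)\ge k$, and singletons have norm 0. If a set of norm $m\ge1$ is split into at most $c_k$ pieces, some nonempty piece has norm at least $m-1$.

**Lemma 3.4.1.** *Let $A\subseteq H_k$ have positive norm. Let $F$ and $F'$ each consist of at most $t_k$ functions $f:A\to X_k$ satisfying $f(B)\notin B$ for all $B$. Then there are $B,B'\in A$ such that $f(B)$ touches $f'(B')$ for all $f\in F$ and $f'\in F'$.*

*Proof.* Write $d=d_k$ and $n=n_k$. Fix one pair $(f,f')$ and sets $A_1,A_2\subseteq A$ of depth at least $\gamma\ge2^{2-d}$. For each position $i<d$, let $V_i$ be the set of letters $v$ with
$$\operatorname{dp}\{B\in A_1:f(B)(i)=v\}\ge\frac{\gamma}{2dn}.$$
Put $Y=\prod_iV_i$. By subadditivity, the $B\in A_1$ with $f(B)\notin Y$ form a set of depth at most $\gamma/2$. The other $B\in A_1$ therefore form a set of depth at least $\gamma/2$. None of them contains $Y$, since $f(B)\in Y\setminus B$. So $Y$ has density at least $\gamma/2>2^{-d}$.

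Define $V'_i$ and $Y'$ from $A_2$ and $f'$ in the same way. If $V_i\cap V_i'=\emptyset$ for all $i$, the product of the densities of $Y$ and $Y'$ is at most $4^{-d}$, a contradiction. So there are $i$ and $v\in V_i\cap V'_i$. We can therefore shrink $A_1$ and $A_2$, keeping depth at least $\gamma/(2dn)$, so that $f(B)(i)=v=f'(B')(i)$ for all $B\in A_1$ and $B'\in A_2$.

Start with $A_1=A_2=A$ and $\gamma=2^{2-d}(2dn)^{t_k^2}$, and repeat this for each of the at most $t_k^2$ pairs. The final sets have positive depth, so they are nonempty. ∎

For the rest of the paper the ground model $V$ satisfies CH. Let $\Omega\subseteq\omega\times\omega_2$, and say that $\alpha=(j,\xi)$ has *type* $j$.

**Definition 3.4.2.** A condition $p\in\mathbb P(\Omega)$ has a countable support contained in $\Omega$. For each $\alpha$ of type $j$ in the support, it has nonempty *entries* $p(\alpha,k)\subseteq H_k$, $k\in I_j$, whose norms are unbounded. We put $q\le p$ if the support of $q$ contains that of $p$ and $q(\alpha,k)\subseteq p(\alpha,k)$ wherever the latter is defined.

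A generic filter determines sets $g_\alpha(k)\in H_k$, with $g_\alpha(k)\in p(\alpha,k)$ for every $p$ in the filter.

An entry is *active* if it is not a singleton. A condition is *modest* if it has at most one active entry at each level $k$. Modest conditions are dense. Indeed, list the support with infinite repetitions, retain one entry of norm $>m$ for the $m$th item, at increasing levels, and shrink all other entries to singletons.

A *history below $k$* of a modest $p$ is a choice $\eta$ of one element from each active entry at levels below $k$. There are at most $t_k$ of them. Shrinking these entries accordingly gives a condition $p\wedge\eta$, and these finitely many conditions are predense below $p$.

The next lemma is standard for such products (compare [1, 5]). We prove it for our parameters.

**Lemma 3.4.3.** *The forcing $\mathbb P(\Omega)$ is proper and $\aleph_2$-cc. If $p\Vdash\dot z\in\prod_kW_k$, then some modest $q\le p$* reads *$\dot z$: for every $k$ and every history $\eta$ below $k+1$, the condition $q\wedge\eta$ decides $\dot z(k)$.*

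*Proof.* Let $O_0\supseteq O_1\supseteq\cdots$ be open dense sets. We first build a modest $q\le p$ with active levels $k_0<k_1<\cdots$ such that the active entry at $k_m$ has norm $>m$, and $q\wedge\eta\in O_{k_m}$ for every history $\eta$ below $k_m+1$.

Start with a modest $p_0\le p$ of nonempty support, and put $k_{-1}=-1$. At stage $m$, bookkeeping supplies a coordinate $\alpha_m$ in the support of $p_m$, in such a way that every coordinate that ever appears is supplied infinitely often. Choose $k_m>k_{m-1}$ with $\operatorname{nor}(p_m(\alpha_m,k_m))>m$. Shrink all entries strictly between these two levels to singletons.

Now treat the histories $\eta$ below $k_m+1$ in turn. If $r$ is the current condition, extend $r\wedge\eta$ to a modest member of $O_{k_m}$ with no active level $\le k_m$, and then restore the active entries of $r$ at $k_0,\dots,k_m$. The last condition obtained is $p_{m+1}$. Every entry eventually stabilizes, and the limit is the required $q$.

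For properness, let $\mathfrak N\prec H(\kappa)$ be countable and contain $p$ and the forcing. Let $O_k$ be the intersection of the first $k$ open dense sets in $\mathfrak N$, and perform each stage in $\mathfrak N$. The conditions $p_{m+1}\wedge\eta$ lie in $O_{k_m}\cap\mathfrak N$ and are predense below $q$. So $q$ is $\mathfrak N$-generic. The $\aleph_2$-cc follows from CH and the $\Delta$-system lemma.

For reading, let $O_k$ be the set of conditions deciding $\dot z\restriction k$. Colour each member $B$ of the active entry of $q$ at $k_m$ by the function that sends a history $\eta$ below $k_m$ to the value of $\dot z\restriction k_m$ decided by $\eta$ together with $B$. There are at most $b_{k_m}\le c_{k_m}$ colours. For all $m$ simultaneously, shrink this entry to one colour class of norm at least $m$.

In the resulting condition, histories below $k_m$ decide $\dot z\restriction k_m$. If $k_{m-1}\le k<k_m$, these are exactly the histories below $k+1$. ∎

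In particular all cardinals are preserved. Since $2$ and $X_k$ embed in $W_k$, the lemma also applies to names for reals and for points of $\prod_{k\in I_j}X_k$.

### 3.5 Coding Sets into $\epsilon$E-validity

For $a\subseteq\omega$ put
$$\Omega_a=(\omega\times\omega_1)\cup(a\times\omega_2),$$
and let $G$ be generic for $\mathbb P(\Omega_a)$. So there are $\aleph_2$ coordinates of type $j$ if $j\in a$, and $\aleph_1$ otherwise.

**Lemma 3.5.1.** *If $j\in a$, then $\mathrm{ED}(h_j)$ fails in $V[G]$.*

*Proof.* Suppose $p$ forces that $\dot{\mathcal F}$ is an eventually different family of outer measure 1. For $\alpha$ of type $j$, the closed set
$$K_\alpha=\{x:x(k)\notin g_\alpha(k)\text{ for all }k\in I_j\}$$
has measure at least $1/2$. Choose a name $\dot x_\alpha$ that $p$ forces to lie in $\dot{\mathcal F}\cap K_\alpha$. Choose a modest $p_\alpha\le p$ that reads $\dot x_\alpha$ and has $\alpha$ in its support.

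By CH and the $\Delta$-system lemma, there are distinct $\alpha,\beta$ of type $j$ such that

- $p_\alpha$ and $p_\beta$ agree on the intersection of their supports,
- this intersection contains neither $\alpha$ nor $\beta$, and
- $p_\alpha(\alpha,k)=p_\beta(\beta,k)=:A_k$ for all $k\in I_j$.

Choose an infinite $S\subseteq I_j$ such that $A_k$ has positive norm for $k\in S$, while the norms of the $A_k$ for $k\notin S$ remain unbounded.

Let $k\in S$. The active entry of $p_\alpha$ at level $k$ is the one at $\alpha$. So for each history $\eta$ of $p_\alpha$ below $k$ there is a function $f_\eta:A_k\to X_k$ with
$$p_\alpha\wedge\eta\Vdash\dot x_\alpha(k)=f_\eta(g_\alpha(k)).$$
Since $\dot x_\alpha\in K_\alpha$ is forced, $f_\eta(B)\notin B$ for all $B\in A_k$. In the same way $p_\beta$ gives functions $f'_{\eta'}$.

We extend $p_\alpha\cup p_\beta$ by shrinking its entries at $(\alpha,k)$ and $(\beta,k)$, for each $k\in S$, to singletons $\{B\}$ and $\{B'\}$. By the choice of $S$, the result is a condition.

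At the first level of $S$, take any $B$. The set of all values $f_\eta(B)$ has density at most $t_k/|X_k|\le2^{-d_k}<\operatorname{dp}(A_k)$, so some $B'\in A_k$ contains it. This choice forces $\dot x_\alpha(k)\in g_\beta(k)$, and hence $\dot x_\alpha\ne\dot x_\beta$.

At every other level of $S$, take $B$ and $B'$ from (3.4.1). This forces $\dot x_\alpha(k)$ to touch $\dot x_\beta(k)$, whatever the histories are. We have forced two distinct members of $\dot{\mathcal F}$ to agree infinitely often, a contradiction. ∎

**Lemma 3.5.2.** *If $j\notin a$, then $\mathrm{ED}(h_j)$ holds in $V[G]$.*

*Proof.* Throughout, $k$ ranges over $I_j$.

**Part 1 (Localization).** A *cover* is a sequence $(\mathcal C_k)$ with $\mathcal C_k\subseteq\mathfrak P(X_k)$ and $|\mathcal C_k|\le t_k^2$. We claim that $V[G]$ has a family of at most $\aleph_1$ covers with the following property. Whenever $\mathcal Y_k\subseteq\mathfrak P(X_k)$ and $|\mathcal Y_k|\le t_k$ for all $k$, some cover in the family has $\mathcal Y_k\subseteq\mathcal C_k$ for all $k$.

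Take a name for $(\mathcal Y_k)$ that is forced to obey the size bound, and take $q\in G$ reading it. Let $\alpha_k$ be the coordinate active at level $k$, or any coordinate of type $j$ if none is active. For $B\in H_k$, let $F_k(B)$ be the union of the values of $\mathcal Y_k$ decided by those histories below $k+1$ that are consistent with $g_{\alpha_k}(k)=B$. Then
$$|F_k(B)|\le t_k^2\qquad\text{and}\qquad\mathcal Y_k\subseteq F_k(g_{\alpha_k}(k)).$$
The sequence $(\alpha_k,F_k)_k$ belongs to $V$, and each $\alpha_k$ has type $j$. There are only $\aleph_1$ coordinates of type $j$, so by CH there are only $\aleph_1$ such sequences in $V$. This proves the claim.

**Part 2 (The family).** Work in $V[G]$. A *node at level $k$* is a member of $\prod_{i\in I_j,\,i<k}X_i$. There are at most $t_k$ of them. List in order type $\omega_1$ all pairs consisting of a cover from Part 1 and a node.

For the $\xi$th pair, say $(\mathcal C_k)$ and a node $s_0$ at level $k_0$, we build a tree $T_\xi$ with stem $s_0$. Enumerate the earlier trees in a sequence of length at most $\omega$, and proceed through the levels $k\ge k_0$. For each node $s\in T_\xi$ at level $k$ and each $Z\in\mathcal C_k$ of density at least $2^{-k-1}$, add a successor $s^\frown z$ with $z\in Z$. Every tree thus uses at most $t_k^3$ words at level $k$.

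Choose these words one at a time. Require that each touch no word already chosen for $T_\xi$ at level $k$, and no word used at level $k$ by the first $k$ earlier trees. The forbidden words have density at most
$$\frac{(k+1)t_k^3}{\ell_k}=2^{-k-2},$$
so a choice in $Z$ is always possible.

Let $\mathcal F$ be the set of all infinite branches of all the trees. Two branches of one tree never touch after they split. A branch of $T_\xi$ touches a branch of an earlier tree at only finitely many levels. So $\mathcal F$ is eventually different.

**Part 3 (Outer measure).** It suffices to show that $\mathcal F$ meets every closed set $K$ of positive measure. Let $u(s)$ be the conditional measure of $K$ above the node $s$. For $s$ at level $k$, put
$$Y_s=\{z\in X_k:u(s^\frown z)\ge u(s)/2\}.$$
Since $u(s)$ is the average of the numbers $u(s^\frown z)\le1$, the set $Y_s$ has density at least $u(s)/2$. By Part 1, one of our covers contains all the $Y_s$ at their respective levels.

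Choose $k_0$ with $2^{-k_0}\le\lambda(K)$, and a node $s_0$ at level $k_0$ with $u(s_0)\ge2^{-k_0}$. Consider the tree built for this cover and this stem. If $s$ is one of its nodes at a level $k\ge k_0$ and $u(s)\ge2^{-k}$, then $Y_s$ has density at least $2^{-k-1}$. So $s$ has a successor $s'$ in the tree with $u(s')\ge2^{-k-1}$, and $s'$ lies at a level $\ge k+1$.

Continuing gives a branch along which $u$ stays positive. Since $K$ is closed, this branch belongs to $K$. ∎

Together with (3.3.1), the two lemmas give part (2) of the Main Theorem.

**Theorem 3.5.3.** *In $V[G]$, for every $j$, the sentence $\psi_j$ is $\epsilon$E-valid iff it is normally $\epsilon$E-valid iff $j\in a$.*

For part (3) we want $a$ to be the second order arithmetic of the very extension that codes it. The next lemma removes the apparent circularity. It is the reason for including $\aleph_1$ coordinates of every type.

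**Lemma 3.5.4.** *There is a set $a^*\in V$ such that, for every $a\subseteq\omega$ in $V$ and every generic $G\subseteq\mathbb P(\Omega_a)$, the set of Gödel numbers of the sentences of second order arithmetic true in $V[G]$ is $a^*$.*

*Proof.* A type-preserving permutation of $\Omega_\emptyset$ induces an automorphism of $\mathbb P(\Omega_\emptyset)$. Such a permutation can move the support of one condition off the support of another, making the two compatible. Hence the trivial condition decides every sentence without parameters. Let $a^*$ consist of the numbers of the sentences of second order arithmetic that it forces.

Given $a$, use CH to choose $\mathfrak N\prec H(\kappa)$ of size $\aleph_1$, closed under countable sequences and containing $\mathbb P(\Omega_a)$. Put $\Omega'=\Omega_a\cap\mathfrak N$. Then $\Omega'$ has exactly $\aleph_1$ coordinates of each type, so
$$\mathbb P(\Omega_a)\cap\mathfrak N=\mathbb P(\Omega')\cong\mathbb P(\Omega_\emptyset).$$
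This forcing is a factor of $\mathbb P(\Omega_a)$. So $G'=G\cap\mathbb P(\Omega')$ is generic, and the second order arithmetic of $V[G']$ is $a^*$.

The models $\mathfrak N[G]$ and $V[G']$ have the same reals. A real of $\mathfrak N[G]$ has a nice name in $\mathfrak N$. Its antichains have size at most $\aleph_1$, so they are subsets of $\mathfrak N$, and the real lies in $V[G']$. Conversely, by (3.4.3), a real of $V[G']$ is computed from $G'$ using a reading condition and the table of the values it decides. These countable objects belong to $\mathfrak N$, so the real lies in $\mathfrak N[G]$.

Finally, $\mathfrak N[G]\prec H(\kappa)^{V[G]}$. Hence $V[G]$ and $V[G']$ satisfy the same sentences of second order arithmetic. ∎

**Theorem 3.5.5.** *If ZFC is consistent, then so is ZFC together with the statement that $j\mapsto\psi_j$ reduces true second order arithmetic to both $\epsilon$E-validity and normal $\epsilon$E-validity. In that case neither set is analytical.*

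*Proof.* Start with a model of CH, and apply (3.5.3) with $a=a^*$. By (3.5.4), $a^*$ is the true second order arithmetic of the extension. By Tarski's theorem on the undefinability of truth, no set to which it reduces is analytical there. ∎

This completes the proof of the Main Theorem.

## 4 Future Work

### 4.1 The Largest Possible Complexity

In (3.5.5), validity lies above the analytical hierarchy, but we have not determined its exact degree. Is it consistently $\Pi^2_1$-complete? We also do not know whether ZFC proves that validity and normal validity coincide.

### 4.2 Irrational $\epsilon$

The upper bound of section (3.2) relativizes to any real $\epsilon$: under CH, validity is $\Pi^1_1$ in the parameter $\epsilon$. The lower bounds use rationality only through (2.2.1). A substitute for that lemma would carry the independence over to irrational $\epsilon$.
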